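# ON THE CRITICAL NOISE VARIANCE FOR THE ESTIMATION OF PROBABILITY DENSITIES ON THE INTEGERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An arbitrary probability density on the integers is to be estimated from n observations corrupted by independent, integer valued additive noise of known distribution. For the worst noise of variance at most v, the minimax uniform error is determined, up to universal constants, for all n and v. For fixed v its order is $n^{-1/2}$ if $v<1/2$, $n^{-1/4}$ if $1/2\le v<3/4$, and $n^{-1/6}$ if $v=3/4$. For every $v>3/4$, a noise is constructed under which the density is not identifiable. The proofs rest on sharp bounds for the position of a multiple zero of a characteristic function.

## I. INTRODUCTION

Errors in counts and digitized signals are commonly rated by their variance. One may ask how large the variance can be before the distribution of the underlying data may be lost. For integer valued data and noise we show that the answer is exactly 3/4, and we find the order of the worst error at every noise level.

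Let $X_1,Z_1,\ldots,X_n,Z_n$ be independent and integer valued. The $X_i$ have an unknown discrete density f, and the $Z_i$ are copies of a noise Z with known density g. Only the sums $Y_i=X_i+Z_i$, with density $h=f*g$, are observed. Let $b_N$ be the binomial density with parameters N and 1/2, so that $b_0$ is the unit mass at zero. Devroye and Wise [1] (see also [2]) proposed the estimate

$$f_n(x)=\frac1n\sum_{i=1}^n\xi(x-Y_i),\qquad\text{where }\ \xi*g=b_0. \tag{1}$$

Their bound on the uniform error is distribution-free when ξ is summable, and depends on f when ξ is merely bounded. They noted that $b_1$ has a bounded inverse ξ but no summable one, and that $b_2$ has no bounded inverse. We ask whether a noise weaker than $b_2$ can fail to have a bounded inverse, and how strong a noise must be to defeat every estimate.

Define

$$R_n(g)=\inf_{f_n}\sup_f E\|f_n-f\|_\infty,\qquad V_n(v)=\sup\{R_n(g):\operatorname{Var}Z\le v\},$$

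where $f_n$ ranges over all estimates and f over all densities on the integers. Our main result, Theorem 2, is that for all $n\ge1$ and $v\ge0$,

$$V_n(v)\asymp\begin{cases}n^{-1/2}\left(\frac12-v+n^{-1/2}\right)^{-1/2},&0\le v\le\frac12,\\[3pt] n^{-1/4}\left(\frac34-v+n^{-1/3}\right)^{-1/4},&\frac12<v\le\frac34,\\[3pt] \min\left(1,\ v-\frac34+n^{-1/6}\right),&v>\frac34.\end{cases}\tag{2}$$

Throughout, c and K denote positive universal constants which may change from line to line, and $\asymp$ means that the ratio of the two sides lies between c and K. We also show that every noise of variance below 1/2 has a bounded inverse for which (1) obeys a distribution-free exponential bound. Thus the counterexample $b_2$ of [1] has the least possible variance.

Earlier results start from assumptions on the characteristic function $\hat g(t)=\sum_xg(x)e^{itx}$. Roueff and Rydén [3] obtain the parametric rate on the integers when $1/\hat g$ is square integrable. For densities on the line, Devroye [4] proves consistency when the characteristic function is almost everywhere nonzero, and rates under prescribed patterns of zeros are given in [5]–[7]. In particular, Goldenshluger and Kim [7] treat binomial noise and show how the multiplicity of a zero slows convergence. We claim no novelty for that mechanism. Here nothing is assumed about the zeros or about moments beyond the second, and the task is to find how flat $\hat g$ can be at a given variance.

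## II. PROPERTIES OF THE CHARACTERISTIC FUNCTION OF THE NOISE

In the Appendix we prove that, for all real w,

$$w^2+\frac2\pi w\sin\pi w-\frac{1-\cos\pi w}{2}\ge0, \tag{3}$$

$$w^2-\frac34+w\sin\pi w-\frac2\pi\left(w^2-\frac54\right)\cos\pi w\ge0. \tag{4}$$

<u>Lemma 1</u>: Let Z be any real random variable of variance at most v, and let $A(t)=E\cos t(Z-EZ)$. Then

$$\frac{\pi^2}{4}A-tA'\ge\frac12\left(\frac{\pi^2}{2}-vt^2\right), \tag{5}$$

$$t^2A''-\frac{\pi^2}{2}tA'+\frac{5\pi^2}{4}A\ge\frac\pi2\left(\frac{3\pi^2}{4}-vt^2\right). \tag{6}$$

Proof: Put $w=t(Z-EZ)/\pi$ in (3) and (4), and take expectations. Q.E.D.

Since A is the real part of the characteristic function of $Z-EZ$, we obtain the following.

<u>Corollary 1</u>: Let N be 2 or 3. If the characteristic function of a real random variable with variance $\sigma^2<\infty$ vanishes at t together with its first $N-1$ derivatives, then $\sigma|t|\ge\pi\sqrt N/2$. Equality holds for $b_N$ at $t=\pi$.

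The case $N=1$ is the classical bound of Mandelstam and Tamm [8]. Luo and Zhang [9] extend it to other moments, and the device of a trigonometric minorant is familiar from that problem. Bohman [10] showed that vanishing on the whole half line beyond t requires $\sigma|t|\ge\pi$. In the theory of dither [11], the variance is minimized subject to multiple zeros at all nonzero multiples of a frequency. Corollary 1, which concerns a single point, appears to be new. Its pattern stops at $N=3$: in Example 2 below, $\hat g$ vanishes on a neighborhood of π while $\sigma^2$ is arbitrarily close to 3/4.

To exploit (6) we use a variant of van der Corput's sublevel estimate.

<u>Lemma 2</u>: Let $\omega,\lambda,\delta>0$. Let B be twice continuously differentiable on a compact interval of length at most $3/\omega$, with $B''+\omega^2B\ge\lambda$. Then $\{|B|\le\delta\}$ has measure at most $K\sqrt{\delta/\lambda}$.

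Proof: If the measure exceeds $2d>0$, the set contains points $\tau_1<\tau_2<\tau_3$ with both gaps at least d. Let

$$\Gamma(\tau)=\frac{\sin\omega(\tau-\tau_1)}{\sin\omega(\tau_2-\tau_1)}\ \text{ on }[\tau_1,\tau_2],\qquad \Gamma(\tau)=\frac{\sin\omega(\tau_3-\tau)}{\sin\omega(\tau_3-\tau_2)}\ \text{ on }[\tau_2,\tau_3].$$

Since $\sin x\asymp x$ on $(0,3]$, we have $\Gamma\ge0$, $\int\Gamma\ge cd$, and $|\Gamma'|\le K/d$. Two integrations by parts give

$$c\lambda d\le\int\Gamma\,(B''+\omega^2B)=\Gamma'(\tau_1)B(\tau_1)+[\Gamma'(\tau_2+)-\Gamma'(\tau_2-)]B(\tau_2)-\Gamma'(\tau_3)B(\tau_3).$$

The right side is at most $K\delta/d$. Q.E.D.

From now on Z is integer valued, and we translate it by an integer whenever convenient. Let $M(\delta)$ be the Lebesgue measure of $\{t\in[0,\pi]:|\hat g(t)|\le\delta\}$.

<u>Lemma 3</u>: Let $\delta>0$. If $\operatorname{Var}Z\le v\le1$, then

$$M(\delta)\le K\left[\left(v-\tfrac34\right)_++\delta^{1/3}\right]. \tag{7}$$

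If $\operatorname{Var}Z\le\frac34-\eta$ with $\eta>0$, then

$$M(\delta)\le K\delta^{1/2}\eta^{-1/4}. \tag{8}$$

Proof: We may assume that $\delta<1/2$. Since $|\hat g|\ge|A|$ and $A(t)\ge1-t^2/2$, the interval $[0,1]$ contributes nothing.

For $0\le\tau\le\log\pi$, write $A(e^\tau)=e^{\kappa\tau}B(\tau)$ with $\kappa=\frac12+\frac{\pi^2}4$. The left side of (6) becomes $e^{\kappa\tau}(B''+\omega^2B)$, where $\omega^2=\frac{5\pi^2}{4}-\kappa^2\in(0,4)$. In particular, $\omega\log\pi<3$. If $s>0$, $s\ge8(v-\frac34)_+$, and $0\le t\le\pi-s$, then

$$\tfrac{3\pi^2}{4}-vt^2\ge\tfrac{3\pi}{4}s-\pi^2\left(v-\tfrac34\right)_+\ge s.$$

Thus $B''+\omega^2B\ge cs$ on the corresponding range of τ. By Lemma 2,

$$\operatorname{meas}\{t\in[0,\pi-s]:|\hat g(t)|\le\delta\}\le K\sqrt{\delta/s}. \tag{9}$$

The choice $s=8(v-\frac34)_++\delta^{1/3}$ proves (7).

For (8), in view of (9), we need only consider $t=\pi-s$ with $0\le s\le\sqrt\eta/12$. Assume that $0\le EZ\le1$, and put

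$$W=Z-\tfrac12,\qquad S=\sin\pi W=\pm1,\qquad Q=W^2-\tfrac34+WS.$$

Then $Q=0$ if $|W|\le3/2$, and $Q\ge W^2/3$ otherwise. Let $m=EW$, $\beta=E(WS)$, and $\gamma=EQ\ge0$. We have $|m|\le1/2$ and $EW^2\le1$. Since $\operatorname{Var}Z=\frac34-\beta+\gamma-m^2$,

$$\beta+m^2\ge\eta+\gamma.$$

Also $|\hat g(\pi-s)|^2=G(s)^2+H(s)^2$, where $G(s)=E(S\sin sW)$ and $H(s)=E(S\cos sW)$.

First suppose that $\beta\ge(\eta+\gamma)/4$. Use $1-\cos x\le x^2/2$ when $|W|\le3/2$, and $1-\cos x\le|x|$ otherwise. This gives

$$G'(s)\ge\beta-E|W|(1-\cos sW)\ge\beta-2s^2-3\gamma s\ge\eta/8.$$

Hence $|G|\le\delta$ on a set of measure at most $\min(\sqrt\eta,16\delta/\eta)\le4\delta^{1/2}\eta^{-1/4}$.

In the remaining case, $m^2\ge3(\eta+\gamma)/4$, so that $|m|\ge\sqrt{3\eta}/2$ and $\gamma\le2|m|/3$. The identity $S(\frac34-W^2)=W-SQ$ yields

$$\left|H''+\tfrac34H-m\right|=\left|E\,W(\cos sW-1)-E\,SQ\cos sW\right|\le s+\gamma.$$

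Therefore $(\operatorname{sgn}m)(H''+\frac34H)\ge|m|/3-s\ge\sqrt\eta/5$, and Lemma 2 gives (8). Q.E.D.

Below variance 1/2 there is a pointwise bound.

<u>Lemma 4</u>: Let $\operatorname{Var}Z\le\frac12-\eta$ with $\eta>0$. There is a set Λ on the circle $\mathbb R/2\pi\mathbb Z$, consisting of one point or of two points at least 1/128 apart, such that

$$|\hat g(t)|\ge c_0\,\rho(t)\left(\sqrt\eta+\rho(t)\right). \tag{10}$$

Here $\rho(t)$ is the distance from t to Λ, and $c_0>0$ is universal.

Proof: Let $s_0=1/128$. We first show that

$$|\hat g(\pi\pm s)|\ge cs(\sqrt\eta+s),\qquad0\le s\le s_0. \tag{11}$$

The two signs give the same modulus. Assume that $m=EZ$ satisfies $|m|\le1/2$, so that $EZ^2\le1$. Put

$$\alpha=E(-1)^Z,\qquad\beta=E(-1)^ZZ,\qquad\gamma=E\left(Z^2-I_{\{Z\text{ odd}\}}\right).$$

Then $\hat g(\pi+s)=\alpha+i\beta s+r(s)$, where $r(s)=E(-1)^Z(e^{isZ}-1-isZ)$ has modulus at most $s^2/2$. If $|\alpha|+|\beta|\ge1/64$, it follows that $|\hat g(\pi+s)|\ge s/256$, which gives (11).

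Suppose that $|\alpha|+|\beta|<1/64$. Since $\operatorname{Var}Z=\frac{1-\alpha}2+\gamma-m^2$, and $2|Z|\le Z^2$ for even Z,

$$\eta+\gamma\le\frac\alpha2+m^2,\qquad|m+\beta|=2\left|EZI_{\{Z\text{ even}\}}\right|\le\gamma.$$

From $m^2\le|m|/2\le(|\beta|+\gamma)/2$ we get $\gamma\le|\alpha|+|\beta|<1/64$. From $m^2\le2\beta^2+2\gamma^2\le2\beta^2+\gamma$ we then get

$$\alpha\ge2\eta-4\beta^2.$$

If $8\beta^2\le2\eta+s^2/4$, this implies $\alpha+s^2/4\ge\eta+s^2/8$. Otherwise $|\beta|\ge(\sqrt\eta+s)/8$. In both cases,

$$|\alpha+i\beta s+s^2/4|\ge s(\sqrt\eta+s)/16.$$

The values $|Z|\ge2$ contribute at most $\gamma s^2$ to $|r(s)|$. Moreover, $|P\{|Z|=1\}-\frac12|\le|\alpha|/2+\gamma/8\le1/64$. Hence

$$|r(s)-s^2/4|\le\left(\tfrac1{64}+\tfrac1{128}+\tfrac s6\right)s^2\le s^2/32,$$

and (11) follows.

On $[0,1]$ we have $|\hat g|\ge A\ge3/4$. On $[1,\pi]$, let $F(t)=t^{-\pi^2/4}A(t)$. Then $|\hat g|\ge|F|$, $F(1)>0$, and $F'(t)\le-c(\pi-t)$ by (5).

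If $F(\pi-s_0/2)\ge0$, then $F\ge c$ on $[1,\pi-s_0]$, and (11) proves (10) with $\Lambda=\{\pi\}$. Otherwise F has a zero $t_0\in(1,\pi-s_0/2)$. Integrating the bound on $F'$ gives $|F(t)|\ge c|t-t_0|$ on $[1,\pi]$, and we take $\Lambda=\{t_0,-t_0\}$. Q.E.D.

## III. ESTIMATION IN THE PRESENCE OF NOISE OF SMALL VARIANCE

Let $h_n$ be the empirical density of the $Y_i$, so that $E|\hat h_n(t)-\hat h(t)|\le n^{-1/2}$. For an integrable function r on the circle, write $\check r(x)=\frac1{2\pi}\int r(t)e^{-itx}dt$. We begin with the usual spectral cutoff, as in [4].

<u>Lemma 5</u>: For every g,

$$R_n(g)\le\frac1\pi\int_0^1M\left(\frac1{y\sqrt n}\right)dy.$$

Proof: Take $f_n=\check r$, where $r=\hat h_n/\hat g$ on $\{|\hat g|>n^{-1/2}\}$ and $r=0$ elsewhere. Since $|\hat f|\le1$,

$$E\|f_n-f\|_\infty\le\frac1\pi\int_0^\pi\min\left(1,\frac1{\sqrt n\,|\hat g(t)|}\right)dt.$$

By Fubini's theorem this equals the stated bound. Q.E.D.

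For a noise with a simple zero, this bound loses a logarithm. We avoid the loss by a suitable choice of ξ in (1).

<u>Theorem 1</u>: Let $\operatorname{Var}Z\le\frac12-\eta$ with $\eta>0$. There is a real ξ with $\xi*g=b_0$ and $\|\xi\|_\infty\le K/\sqrt\eta$ for which the estimate (1) satisfies, for all f, n, and $\varepsilon>0$,

$$E\|f_n-f\|_\infty\le\frac K{\sqrt{\eta n}},\qquad P\{\|f_n-f\|_\infty\ge\varepsilon\}\le2\exp(-c\eta n\varepsilon^2).$$

Proof: Assume that $|EZ|\le1/2$, so that $|\hat g'|\le1$ and $|\hat g''|\le1$. Take Λ from Lemma 4 and set $w=\sqrt\eta\min(c_0/8,1/256)$. The arcs $|t-\lambda|\le w$, $\lambda\in\Lambda$, are disjoint. Let Λ′ consist of those $\lambda\in\Lambda$ with $|\hat g'(\lambda)|\ge c_0\sqrt\eta/8$.

For $\lambda\in\Lambda'$, let $\ell_\lambda(t)=a+a'e^{it}$ have the same value and derivative as $\hat g$ at λ. Then $c_0\sqrt\eta/8\le|a'|\le1$. On the arc about λ, by (10),

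$$|\hat g-\ell_\lambda|\le\rho^2,\qquad|\ell_\lambda|\ge c_0\sqrt\eta\,\rho/2. \tag{12}$$

Let $\chi_\lambda(t)=(1-|t-\lambda|/w)_+$. As a translate of a positive definite function equal to one at the origin, it has $\|\check\chi_\lambda\|_1=1$. We claim that

$$r=\frac1{\hat g}-\sum_{\lambda\in\Lambda'}\frac{\chi_\lambda}{\ell_\lambda}\qquad\text{satisfies}\qquad\int|r|\le\frac K{\sqrt\eta}. \tag{13}$$

Off the arcs, $|r|\le1/(c_0\rho^2)$, whose integral there is at most $K/w$. On an arc about $\lambda\in\Lambda'$,

$$|r|\le\frac{1-\chi_\lambda}{|\hat g|}+\frac{|\hat g-\ell_\lambda|}{|\hat g\,\ell_\lambda|}\le\frac K\eta.$$

On an arc about $\lambda\in\Lambda\setminus\Lambda'$, we have $|\hat g'|\le c_0\sqrt\eta/4$, and so

$$|\hat g|\ge|\hat g(\lambda+w)|-c_0\sqrt\eta\,w/2\ge c_0\sqrt\eta\,w/2.$$

Again $|r|\le K/\eta$. This proves (13).

Expand $1/\ell_\lambda$ formally as a geometric series, in powers of $e^{it}$ if $|a|\ge|a'|$ and of $e^{-it}$ otherwise. Let $\zeta_\lambda$ be the sequence of coefficients. Apart from a shift, a reflection, and a factor of modulus at most $K/\sqrt\eta$, it has the form

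$$\zeta(x)=z^xI_{\{x\ge0\}},\qquad|z|\le1.$$

Define

$$\xi=\check r+\sum_{\lambda\in\Lambda'}\check\chi_\lambda*\zeta_\lambda.$$

Then $\|\xi\|_\infty\le K/\sqrt\eta$.

To see that $\xi*g=b_0$, replace each z by $\theta z$, $0<\theta<1$. The modified $\zeta_\lambda$ is summable. Its transform is bounded by $2/|\ell_\lambda|$ and tends to $1/\ell_\lambda$ almost everywhere as $\theta\uparrow1$. By (12), $\chi_\lambda\hat g/\ell_\lambda$ is bounded. Thus the transform of the modified $\xi*g$ tends boundedly to 1 almost everywhere. The modified $\xi*g$ also tends pointwise to $\xi*g$, by dominated convergence. Hence $\xi*g=b_0$.

Now $f_n-f=\xi*\Delta$, where $\Delta=h_n-h$. By (13),

$$E\|\check r*\Delta\|_\infty\le\frac1{2\pi}\int|r|\,E|\hat\Delta|\le\frac K{\sqrt{\eta n}}.$$

Convolution with $\check\chi_\lambda$ does not increase the supremum norm, so it remains to bound $\zeta*\Delta$. Let $z=|z|e^{i\phi}$, and let $\sigma_1,\ldots,\sigma_n$ be independent random signs. Summation by parts and symmetrization give

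$$E\|\zeta*\Delta\|_\infty\le2E\sup_x\Big|\sum_{y\le x}e^{-i\phi y}\Delta(y)\Big|\le\frac4nE\sup_x\Big|\sum_{j:\,Y_j\le x}\sigma_je^{-i\phi Y_j}\Big|\le\frac8{\sqrt n}.$$

The last step is Doob's $L_2$ inequality, applied conditionally after ordering the $Y_j$. This proves the bound in the mean. All the properties established so far persist when ξ is replaced by its real part.

Changing one observation changes $\|f_n-f\|_\infty$ by at most $2\|\xi\|_\infty/n$. By McDiarmid's inequality [12], the error exceeds its mean by $\varepsilon/2$ with probability at most $\exp(-n\varepsilon^2/8\|\xi\|_\infty^2)$. This gives the exponential bound when $\varepsilon\ge2K/\sqrt{\eta n}$. For smaller ε that bound is trivial if c is small enough. Q.E.D.

## IV. LOWER BOUNDS

We use Le Cam's two point method [13, Ch. 2]. As is customary when $\hat g$ has zeros [5], [7], the perturbations have their spectrum near a zero.

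<u>Lemma 6</u>: Let $u\ne0$ be real and summable, with $\sum_xu(x)=0$. If $\max_xg(x)\ge1/4$, or if $g*u=0$, then

$$R_n(g)\ge\frac{c\,\|u\|_\infty}{\|u\|_1+\sqrt n\,\|g*u\|_1}.$$

If $g*u=0$, two different densities f give the same h.

Proof: Scale u so that the denominator is 1/8. Let $p=|g*u|/\|g*u\|_1$, or let p be any density if $g*u=0$. Then

$$f^{(0)}=|u|+(1-\|u\|_1)p,\qquad f^{(1)}=f^{(0)}+u$$

are densities. If $g*u=0$, they give the same h. Otherwise we may assume that $g(0)\ge1/4$. Then $g*f^{(0)}\ge p/5$, and the chi-square divergence for one observation is at most $5\|g*u\|_1^2\le5/(64n)$.

In either case, the two laws of the sample have chi-square divergence at most $e^{5/64}-1<1$, and hence total variation distance at most 1/2. The two risks of any estimate therefore sum to at least $\|u\|_\infty/2$. Q.E.D.

Fix a smooth even function J with $0\le J\le1$, equal to one on $[-\frac12,\frac12]$ and to zero off $[-1,1]$. Let $j(y)=\frac1{2\pi}\int_{\mathbb R}J(s)e^{-isy}ds$, and for $0<w\le1$ put

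$$u_w(x)=(-1)^x\,w\,j(wx).$$

Then $\hat u_w(\pi+s)=J(s/w)$ for $|s|\le\pi$. In particular, $\sum_xu_w(x)=0$ and $\|u_w\|_\infty\ge cw$. Convolution with $b_N$ takes an N-th difference of the Schwartz function j with step w. Hence, for $0\le N\le3$,

$$|b_N*u_w(x)|\le\frac{Kw^{N+1}}{(1+w|x|)^4},\qquad\|b_N*u_w\|_1\le Kw^N. \tag{14}$$

Example 1: Fair coins and one biased coin. Let N be 2 or 3, let $0\le\eta\le1/4$, and take

$$g=2\sqrt\eta\,b_{N-1}+(1-2\sqrt\eta)\,b_N.$$

This is the law of the number of heads among $N-1$ fair coins and one coin with success probability $\frac12-\sqrt\eta$. Its variance is $N/4-\eta$, and it takes at most four values. By Lemma 6 and (14),

$$R_n(g)\ge\frac{cw}{1+\sqrt n\,(\sqrt\eta\,w^{N-1}+w^N)}.$$

Choose $w=n^{-1/2}(\eta+n^{-1/2})^{-1/2}$ if $N=2$, and $w=n^{-1/4}(\eta+n^{-1/3})^{-1/4}$ if $N=3$. The denominator is then at most 3, so $R_n(g)\ge cw$.

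Example 2: Binomial noise whose zero is widened to an interval. Let N be 2 or 3, and let

$$\Phi(y)=\int_{y-1}^{y+1}\left(\frac{\sin(z/4)}{z/4}\right)^4dz.$$

The function Φ is even, $\Phi(y)\asymp(1+|y|)^{-4}$, and its Fourier transform vanishes off $[-1,1]$. By (14), for a sufficiently large universal K,

$$p(x)=Kw^{N+1}\Phi\big(w(x-N/2)\big)\ge|b_N*u_w(x)|.$$

Consequently

$$g=\frac{b_N-b_N*u_w+p}{1+\|p\|_1}$$

is a density, symmetric about N/2. By Poisson summation, $\hat p(t)=0$ for $w\le|t|\le\pi$. Since $\hat u_w=1$ on $|t-\pi|\le w/2$, the function $\hat g$ vanishes on that interval. Thus $g*u_{w/2}=0$. By Lemma 6, f is not identifiable and $R_n(g)\ge cw$ for all n.

Finally, $\|p\|_1\le Kw^N$ and $\sum_x(x-N/2)^2p(x)\le Kw^{N-2}$. It follows that

$$\operatorname{Var}Z\le\tfrac34+Kw\quad\text{if }N=3,\qquad\qquad g(1)\ge\tfrac12-Kw^2\quad\text{if }N=2. \tag{15}$$

We can now prove the main result.

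<u>Theorem 2</u>: Relation (2) holds for all $n\ge1$ and $v\ge0$. Under every integer valued noise of variance at most 3/4, h determines f. For every $v>3/4$, there is an integer valued noise of variance at most v under which it does not.

Proof: Lemma 5 and (7) give $V_n(v)\le K[(v-\frac34)_++n^{-1/6}]$ for $v\le1$, and $V_n\le1$ always. For $v<3/4$, Lemma 5 and (8) give $V_n(v)\le Kn^{-1/4}(\frac34-v)^{-1/4}$. For $v<1/2$, Theorem 1 gives $V_n(v)\le Kn^{-1/2}(\frac12-v)^{-1/2}$. The least of the applicable bounds has the order stated in (2). In particular, $V_n(3/4)\to0$, which implies identifiability.

For $v<1/4$, the lower bound follows from Lemma 6 with $g=b_0$ and $u=u_1$. For $1/4\le v\le3/4$, it is Example 1. For $v>3/4$, we have $V_n(v)\ge V_n(3/4)\ge cn^{-1/6}$. Example 2 with $N=3$ and $w=c\min(1,v-\frac34)$ supplies the remaining term and the failure of identifiability. Q.E.D.

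The noise of Example 2 has unbounded support, as it must, since a nonzero trigonometric polynomial cannot vanish on an interval. Nevertheless, (2) remains true if the supremum defining $V_n$ is restricted to finitely supported noises. Indeed, for $N=3$, conditioning on $|Z-3/2|\le L$ does not increase the variance. For fixed n it changes $R_n$ by an amount that tends to zero as $L\to\infty$, because estimates may be taken with values in $[0,1]$.

## V. NOISE THAT IS OFTEN ZERO

The size of the noise may also be measured by the probability that a measurement is wrong. No moments are then needed, and the critical noise is the centered version of $b_2$.

<u>Theorem 3</u>: For all $n\ge1$ and $0\le q\le1$,

$$\sup\{R_n(g):P\{Z\ne0\}\le q\}\asymp\begin{cases}n^{-1/2}\left(\frac12-q+n^{-1/2}\right)^{-1/2},&q\le\frac12,\\[3pt]\left(q-\frac12\right)^{1/2}+n^{-1/4},&q>\frac12.\end{cases}$$

Proof: The right side increases with q, so for the upper bound we may assume that $P\{Z\ne0\}=q$. If $q\le1/4$, then $|\hat g|\ge1/2$ and Lemma 5 suffices.

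For $q>1/4$ we adapt a sumset argument of Halász [14]. Let Z′ have the law of Z given $Z\ne0$, and let $L(t)=\frac12E|1+e^{itZ'}|^2$. Then $\operatorname{Re}\hat g=1-2q+qL$. Let μ be normalized Lebesgue measure on the circle. Since $L\le2$ and $\int L\,d\mu=1$, we have $\mu\{L\le1/2\}\le2/3$.

For odd k and complex numbers $z_i$ of modulus one, $|1+z_1\cdots z_k|\le\sum|1+z_i|$. By Minkowski's inequality, the k-fold sumset of $\{L\le y\}$ lies in $\{L\le k^2y\}$. Raikov's inequality [15] states that $\mu(E_1+E_2)\ge\min(1,\mu(E_1)+\mu(E_2))$ for nonempty compact subsets of the circle. Hence $k\,\mu\{L\le y\}\le2/3$ whenever k is odd and $k^2y\le1/2$. Thus $\mu\{L\le y\}\le K\sqrt y$, and

$$M(\delta)\le K\sqrt{(\delta+2q-1)_+}\,.$$

For $q\ge1/2$, Lemma 5 gives the upper bound at once. For $q=\frac12-\eta<\frac12$, the integrand in Lemma 5 is at most $K(y\sqrt n)^{-1/2}$ and vanishes for $y>1/(2\eta\sqrt n)$. Therefore $R_n(g)\le K\min(n^{-1/4},(\eta n)^{-1/2})$, as required.

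For the lower bound with $q=\frac12-\eta\le\frac12$, take $g(0)=1-q$ and $g(\pm1)=q/2$. This is a mixture of $b_0$, with weight 2η, and a translate of $b_2$. By (14), $\|g*u_w\|_1\le K(\eta+w^2)$. Apply Lemma 6 with $w=\frac12(\eta+n^{-1/2})^{1/2}$. For $q>1/2$, use Example 2 and (15) with $N=2$ and $w=c(q-\frac12)^{1/2}$, and shift the noise by one. Q.E.D.

## APPENDIX

<u>Lemma</u>: Inequalities (3) and (4) hold for all real w.

Proof: Denote their left sides by $T_2(w)$ and $T_3(w)$. Both are even, so let $w\ge0$. For $|y|\le2$, put $\tau=\tan(\pi y/2)$. The points $y=0,\pm1$ are covered by continuity. The partial fraction expansion of the tangent reads

$$\tau=\frac{4y}\pi\left(\frac1{1-y^2}+k\right),\qquad k=k(y)=\sum_{j=1}^\infty\frac1{(2j+1)^2-y^2}. \tag{A1}$$

Since $\tan\pi=0$, we have $0<k\le k(2)=1/3$. The product formulas for the sine and cosine give

$$U=\frac{(1-y^2)\,\tau}{\pi y/2}=\prod_{j=1}^\infty\frac{1-y^2/(2j)^2}{1-y^2/(2j+1)^2}.$$

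Each denominator lies between its own numerator and the next one. Therefore

$$1-y^2/4\le U\le1.$$

For $0\le w\le2$, take $y=w$. By the double angle formulas and (A1),

$$\frac{T_2(w)}{\cos^2(\pi y/2)}=y^2-\tau\left[(1-y^2)\tau-\frac{4y}\pi\right]=y^2(1-2kU)\ge0.$$

For $w\ge2$, we have $T_2(w)\ge w^2-2w/\pi-1>0$. This proves (3).

For $0\le w\le5/2$, take $y=w-\frac12$. In the same way,

$$\frac{T_3(w)}{\cos^2(\pi y/2)}=y(y+2)-\tau\left[(1-y^2)\tau-\frac4\pi(y^2+y-1)\right].$$

By (A1), the bracket equals $\frac4\pi(1-y^2)(1+yk)$. The right side is therefore

$$y\,\{y+2-2U(1+yk)\}.$$

If $0\le y\le2$, the expression in braces is at least $y+2-2(1+y/3)\ge0$. If $-\frac12\le y\le0$, it is at most zero, because

$$2U(1+yk)\ge2-\frac{y^2}2-\frac{2|y|}3\ge2-|y|.$$

In both cases $T_3(w)\ge0$.

Finally, let $w\ge5/2$ and $z=w^2-\frac54\ge5$. By the Cauchy–Schwarz inequality,

$$T_3(w)\ge z+\frac12-\left(z+\frac54+\frac{4z^2}{\pi^2}\right)^{1/2}.$$

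This is positive because $(1-4/\pi^2)z^2>1$. Q.E.D.
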